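# Optimization Flow Control with Time-Varying Delays: Larger Stepsizes and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract—** Low and Lapsley proved that asynchronous dual gradient projection solves the network utility maximization problem when its stepsize γ is sufficiently small. We study how small it must be. We keep their assumptions: smooth utilities with curvature at least $1/\bar\alpha$, bounded intervals between updates, and arbitrary time-varying delays, here bounded so that no update rests on prices more than $d$ slots old. If paths have at most $\bar L$ links and links carry at most $\bar S$ sources, we prove that rates and prices converge geometrically whenever $\gamma\bar\alpha\bar L\bar S<5/(4(d+1))$. For every $d\ge2$ this exceeds the bound $2/(2d+1)$ given by the standard argument. No such guarantee holds at $3/(2d+1)$, and the exact value in between remains open. When one link updates per slot and path lengths are unrestricted, we determine the worst-case threshold exactly for every periodic pattern of delays.

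**Keywords—** Optimization flow control, gradient projection, asynchronous algorithm, time-varying delay, stepsize threshold

## I. Introduction

In price-based flow control, a link raises its price when demand exceeds capacity, and a source slows down when its path becomes expensive. Both act on old information. A link that reacts too strongly keeps correcting an imbalance that has already disappeared, and the network oscillates. The stepsize must therefore be limited, and this limit determines how quickly prices can move.

The main theorem of Low and Lapsley [1, Theorem 2] says that, for a sufficiently small stepsize, every accumulation point of their asynchronous algorithm is optimal. The purpose of this paper is to prove convergence of the same algorithm, under the same assumptions, for stepsizes beyond the reach of earlier analyses, and to show how much further one could hope to go.

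### A. Summary

Let $d$ bound the age of the prices on which a link update depends. The standard argument charges each price change the largest error that the delay could cause. It proves convergence for $\gamma\bar\alpha\bar L\bar S<2/(2d+1)$, where $\bar\alpha\bar L\bar S$ is the Lipschitz bound for the dual gradient in [1]. We obtain three results.

1. Convergence holds on every network for $\gamma\bar\alpha\bar L\bar S<5/(4(d+1))$ (Theorem 1). Links may skip slots, use different stepsizes, and average or reorder their data. The whole sequence converges geometrically, with no rank condition on the routing matrix.
2. Convergence can fail once $\gamma\bar\alpha\bar L\bar S\ge3/(2d+1)$ (Theorem 2). For large $d$, the ratio between the failing and the guaranteed stepsize thus drops from $3/2$ to about $6/5$.
3. Suppose one link updates per slot, delays follow a given periodic pattern, and path lengths are unrestricted. The worst-case threshold is then exactly $2/(\beta\lambda)$ (Theorems 3 and 4). Here $\beta$ bounds the total demand slope at a link, and $\lambda$ is the norm of the matrix that records which updates overlap.

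The idea behind Theorem 1 is to evaluate a price change using the link's *later* behavior. If a link raises its price now and again shortly afterwards, the second increase is evidence, based on fresher data, that the first was justified. The difficulty is that the link may instead pause or reverse. We give one quadratic inequality that covers all three cases.

Section II states the problem. Sections III and IV present the results, and the two Appendices contain the proofs.

### B. Extensions

The condition of Theorem 1 has a version that each link can check from its own sources and the bound $d$. Theorem 3 also allows a different delay bound for each source, and counts only updates that actually occur. We consider static networks throughout.

### C. Related works

The analysis in [1] follows Tsitsiklis and Bertsekas [2], [3]. Sun, Hannah and Yin [4] obtain the bound $2/(2d+1)$, divided by the Lipschitz constant, for asynchronous coordinate descent. Bianchi, Ananduta and Grammatico [5] treat asynchronous dual ascent with more general constraints and local stepsizes; their condition has the same form. It also appears in recent work on randomized Jacobi iterations [6]. Cheung and Cole [7] measure asynchrony by overlapping updates. Our Theorem 3 is a spectral version of these arguments. We know of no earlier result that passes the constant $2/(2d+1)$ for general nonlinear networks with time-varying delays and irregular updates.

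Larger constants are known in narrower settings. For a scalar equation with time-varying delay, the sharp product of gain and delay is $3/2$, by work of Myshkis [8] and Yorke [9]. Our Theorem 2 is a discrete form of the classical example. For fixed delays, the constant $\pi/2$ gives local stability of general networks [10]. Global stability with fixed delays is studied in [11] for a single link and in [12] for general networks.

Geometric convergence through an error bound is due to Tseng [13] and to Luo and Tseng [14]; see also [15]. We follow their approach and include a proof of the bound we need. Combining quadratic inequalities in the frequency domain is the method of integral quadratic constraints [16]. The main contributions here are Lemma 3, the stepsize range it yields, and the matching instability in Theorem 4.

## II. The optimization problem

### A. Primal problem

Links $l=1,\dots,L$ have capacities $c_l$. Source $s=1,\dots,S$ uses the set of links $L(s)$, has utility $U_s$, and sends at a rate in $I_s=[m_s,M_s]$, where $0\le m_s\le M_s<\infty$. Let $S(l)$ be the set of sources using link $l$. The problem is

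$$\max_{x_s\in I_s}\ \sum_sU_s(x_s)\quad\text{subject to}\quad\sum_{s\in S(l)}x_s\le c_l\ \text{ for all }l .$$

### B. Dual problem

For prices $p\ge0$ put $p^s=\sum_{l\in L(s)}p_l$. Let $B_s(q)=\max_{x\in I_s}\{U_s(x)-qx\}$, and let $x_s(q)$ be the maximizer. The dual problem is to minimize

$$D(p)=\sum_sB_s(p^s)+\sum_lc_lp_l$$

over $p\ge0$. The excess demand at link $l$ is

$$G_l(p)=\sum_{s\in S(l)}x_s(p^s)-c_l=-\frac{\partial D}{\partial p_l}(p).$$

### C. Notations and assumptions

The assumptions on the utilities are those of [1].

**C1:** Each $U_s$ is increasing, strictly concave and twice continuously differentiable on $I_s$, and $\sum_{s\in S(l)}m_s\le c_l$ for all $l$.

**C2:** $-U_s''\ge1/\alpha_s>0$ on $I_s$.

Under C1–C2, $x_s(\cdot)$ is nonincreasing and $\alpha_s$-Lipschitz. Wherever $m_s<x_s(q)<M_s$, its derivative $1/U_s''$ is bounded above by a negative constant. The primal optimum $x^*$ is unique. Since the constraints are linear, $D$ attains its minimum $D^*$, and every minimizer $p^*$ satisfies $x_s(p^{*s})=x_s^*$.

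Let $R$ be the routing matrix, with $R_{ls}=1$ if $l\in L(s)$ and $0$ otherwise. Put

$$A=R\,\mathrm{diag}(\alpha_s)R^T .$$

This matrix is positive semidefinite and has nonnegative entries. Write $\bar\alpha=\max\alpha_s$, $\bar L=\max|L(s)|$ and $\bar S=\max|S(l)|$. Norms are Euclidean, $L^2$, or the induced operator norms. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$, componentwise for vectors.

## III. Asynchronous distributed algorithm

We study Algorithm A2 of [1], allowing each link its own stepsize $\gamma_l>0$.

**Algorithm A2.** At each of its update slots $t$, link $l$ forms estimates $\hat x_{ls}(t)$ of the rates of its sources and sets

$$p_l(t+1)=[p_l(t)+\gamma_lF_l(t)]^+,\qquad F_l(t)=\sum_{s\in S(l)}\hat x_{ls}(t)-c_l .$$

In other slots its price is unchanged. At each of its own update slots, source $s$ estimates its path price by $\hat p^s$ and adopts the rate $x_s(\hat p^s)$.

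We need only the following two properties of the timing.

**C3(a):** Every link updates at least once in any $\Delta$ consecutive slots.

**C3(b):** There are integers $0\le d_s(t)\le d$ such that the rate $x_s(t)$ and the estimates $\hat x_{ls}(t)$ are convex combinations of numbers $x_s(\sum_{k\in L(s)}\hat p_k)$, where each $\hat p_k$ lies in the convex hull of $p_k(t-d_s(t)),\dots,p_k(t)$.

The initial history $p(-d),\dots,p(0)\ge0$ is arbitrary.

In [1], estimates are weighted averages over the last $t_0$ slots. If sources also update at least every $\Delta$ slots, then C3(b) holds with $d=2t_0+\Delta$, after moving the time origin past the use of the initial rates. If sources recompute in every slot according to [1, (19)], it holds with $d=2t_0$. The synchronous iteration [1, (9)] has $d=0$.

We say that the algorithm *converges geometrically* if there are a dual optimum $p^*$ and constants $C<\infty$, $r<1$ with

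$$\|p(t)-p^*\|+\|x(t)-x^*\|\le Cr^t .$$

The constants may depend on the instance and the initial history. By C3(b), all estimation errors then decay geometrically as well.

**Theorem 1.** *Suppose C1–C3 hold, and let $\Gamma=\mathrm{diag}(\gamma_l)$. If*

$$\kappa:=(d+1)\,\|\Gamma^{1/2}A\Gamma^{1/2}\|<\tfrac54, \tag{1}$$

*then Algorithm A2 converges geometrically from every initial history.*

**Proof.** See Appendix I. ∎

The norm in (1) is the spectral radius of $\Gamma A$, which is at most its largest row sum. It therefore suffices that every link satisfy

$$\gamma_l\sum_{s\in S(l)}\alpha_s|L(s)|<\frac{5}{4(d+1)} .$$

For a common stepsize, $\gamma\bar\alpha\bar L\bar S<5/(4(d+1))$ suffices. This is larger than $2/(2d+1)$ exactly when $d\ge2$. The latter bound is contained in Theorem 3 below.

**Theorem 2.** *Fix $d\ge0$, positive integers $\bar L,\bar S$, and $\bar\alpha,\gamma>0$ with $\gamma\bar\alpha\bar L\bar S\ge3/(2d+1)$. There is an instance satisfying C1–C3 with these parameters on which Algorithm A2 has a periodic orbit containing nonoptimal points.*

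**Proof.** See Appendix II. ∎

## IV. Staggered updates

Condition (1) allows every link on a path to update in every slot. If updates are staggered, far fewer of them interfere.

Consider updates $(l,t)$ and $(k,t')$ of links in $L(s)$, with $t'\le t$. We say that they *overlap at $s$* if $t'\ge t-d_s(t)$. In particular, each update overlaps itself. Let $O_s$ be the symmetric 0–1 matrix of this relation, and let $\lambda_s=\|O_s\|$. Counting row sums gives $\lambda_s\le(2d+1)|L(s)|$.

**Theorem 3.** *Suppose C1–C3 hold and $\gamma_l\sum_{s\in S(l)}\alpha_s\lambda_s<2$ for every link $l$. Then Algorithm A2 converges geometrically from every initial history.*

**Proof.** See Appendix II. ∎

For $d=0$ this includes the stepsize range of [1, Theorem 1]. We next show that the condition is exact for sequential updates, whatever the periodic pattern of delays.

Let $\tau(t)$, $t\in\mathbb Z$, be a periodic sequence of nonnegative integers. Define the symmetric matrix $O$ by setting, for $t'\le t$, $O_{tt'}=1$ if $t'\ge t-\tau(t)$ and $O_{tt'}=0$ otherwise. Put $\lambda=\|O\|$. A constant delay $\tau$ gives $\lambda=2\tau+1$.

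**Theorem 4.** *Fix $\tau(\cdot)$ and $\beta,\gamma>0$. Consider all instances satisfying C1–C3 in which exactly one link updates per slot, $\gamma_l=\gamma$, $d_s(t)=\tau(t)$, and $\sum_{s\in S(l)}\alpha_s\le\beta$ for all $l$.*

*(a) If $\gamma\beta\lambda<2$, Algorithm A2 converges geometrically on every such instance.*

*(b) If $\gamma\beta\lambda>2$, then for some such instance and initial history it has a nonoptimal accumulation point. The instance has quadratic utilities, round-robin updates, and two sources per link.*

**Proof.** See Appendix II. ∎

The network in (b) has one source crossing all links and one single-link source at each link. Its instability comes from a long succession of different links pushing the path price in the same direction, each acting only once. The argument for Theorem 1 cannot help here, because no link acts again soon enough to supply later evidence. Thus the standard bound is exact when expressed in overlapping updates, but not when expressed in $\bar\alpha\bar L\bar S$ and $d\ge2$.

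## V. Conclusion

Under C1–C3, the largest value of $\gamma\bar\alpha\bar L\bar S$ below which convergence is guaranteed lies between

$$\max\Big\{\frac{2}{2d+1},\ \frac{5}{4(d+1)}\Big\}\qquad\text{and}\qquad\frac{3}{2d+1}.$$

We have not closed this gap. In particular, we do not know whether the scalar constant $3/2$ extends to all networks. For sequential updates with periodic delays and unrestricted paths, Theorem 4 settles every stepsize except the threshold value itself.

## Appendix I: Proof of Theorem 1

Put

$$\pi(t)=p(t+1)-p(t),\qquad V(a,b)=\sum_{t=a}^{b-1}\|\pi(t)\|^2 .$$

If $\pi_l(t)\neq0$, then $F_l(t)$ has the same sign and $|\pi_l(t)|\le\gamma_l|F_l(t)|$. The letter $C$ denotes constants independent of time.

We begin with an error bound. Define $r_l(p)=G_l(p)^2$ if $G_l(p)\ge-p_l$, and $r_l(p)=p_l|G_l(p)|$ otherwise. Note that $r_l\le G_l^2$ always.

**Lemma 1.** *For each $H>0$ there is a constant $C$ such that $D(p)-D^*\le C\max_lr_l(p)$ whenever $p\ge0$ and $D(p)-D^*\le H$.*

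**Proof.** We use the following result of Rockafellar [17]. A nonzero vector in a subspace of $\mathbb R^N$ is *elementary* if its support is minimal. Up to scaling there are finitely many. Every vector $v$ of the subspace is a sum of at most $N$ elementary vectors whose nonzero coordinates have the same signs as those of $v$.

Apply this to the subspace $\{(z,R^Tz)\}$, with $N=L+S$. We obtain a fixed finite set $Z$ and a decomposition $p^*-p=\sum_i\theta_iz_i$, with $\theta_i>0$ and $z_i\in Z$, in which signs agree at every link and every source. In particular $p+\theta_iz_i\ge0$.

For a convex function $f$ and increments $\epsilon_i$ of one sign,

$$\sum_i[f(q+\epsilon_i)-f(q)]\le f\Big(q+\sum_i\epsilon_i\Big)-f(q).$$

Apply this to each $B_s$. Assuming $D(p)>D^*$, we find that one term $\theta z$ of the decomposition satisfies

$$J:=D(p)-D(p+\theta z)\ge\frac{D(p)-D^*}{N}>0 .$$

Now $J=\int_0^\theta k(\xi)\,d\xi$, where

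$$k(\xi)=\sum_sz^s\,x_s(p^s+\xi z^s)-c^Tz,\qquad z^s=(R^Tz)_s .$$

Each summand is nonincreasing and Lipschitz in $\xi$, so $k(0)>0$.

If every source with $z^s\neq0$ is at one of its rate limits, $k(\xi)$ belongs to a fixed finite set. Let $\delta$ be the least positive element of that set, or $1$ if there is none. Whenever $0<k(\xi)<\delta$, some source with $z^s\ne0$ is strictly between its limits. Hence $k'\le-\mu$ almost everywhere on that range, for a fixed $\mu>0$.

If $k(0)<\delta$, this gives $J\le k(0)^2/(2\mu)$. Otherwise $J\le H\le Hk(0)^2/\delta^2$. In both cases $J\le Ck(0)^2$.

Since $k(0)=\sum_lz_lG_l(p)$, some link has $z_lG_l(p)\ge k(0)/L$. If $G_l(p)\ge-p_l$, it follows that $J\le Cr_l(p)$. Otherwise $G_l(p)<0$ and $z_l<0$, so $\theta|z_l|\le p_l$. Then

$$J\le\theta k(0)\le Lp_l|G_l(p)|=Lr_l(p). \qquad ∎$$

The next lemma reduces convergence to a descent inequality.

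**Lemma 2.** *Suppose C1–C3 hold and, for some $\eta>0$ and all $1\le a\le b$,*

$$D(p(b))+\eta V(a,b)\le D(p(a))+CV(a-d-1,a). \tag{2}$$

*Then Algorithm A2 converges geometrically.*

**Proof.** Taking $a=1$ shows that $D(p(t))$ is bounded and $V(1,\infty)<\infty$. Let $n=\Delta+d+1$ and $a>n$. Put $\Omega=V(a-n,a)^{1/2}$.

Let $t\in[a-\Delta,a)$ be the last update of link $l$ before $a$. By C3(b),

$$|F_l(t)-G_l(p(a))|\le C\Omega .$$

If the projection was inactive at $t$, then $|F_l(t)|=|\pi_l(t)|/\gamma_l$, so $|G_l(p(a))|\le C\Omega$. If it was active, then $p_l(a)=0$ and $F_l(t)<0$, so $G_l(p(a))^+\le C\Omega$. Either way $r_l(p(a))\le C\Omega^2$.

Lemma 1 now gives $D(p(a))-D^*\le CV(a-n,a)$. Letting $b\to\infty$ in (2), we obtain

$$V(a,\infty)\le C\,[V(a-n,\infty)-V(a,\infty)].$$

Thus $V(a,\infty)$ decays geometrically, and so does $\|\pi(t)\|$. The prices converge geometrically. Their limit is optimal because $D(p(a))\to D^*$. The claim for the rates follows from C3(b) and the Lipschitz continuity of $x_s(\cdot)$. ∎

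We now prove the inequality that produces the constant $5/4$. For a sign $\sigma\in\{+,-\}$, the symbol $u^\sigma$ means $u^+$ or $u^-$.

**Lemma 3.** *Let $K$ be a symmetric positive semidefinite $L\times L$ matrix with nonnegative entries and $\kappa=\|K\|\le5/4$. Let $u:\mathbb R\to\mathbb R^L$ be a step function with compact support. When $u_l(t)\neq0$ has sign $\sigma$, and $0\le h\le1$, put*

$$\rho_l(t,h)=\int_{t+h-1}^{t}(Ku^\sigma)_l+\int_t^{t+h}(Ku^{-\sigma})_l .$$

*Suppose bounded measurable functions $e_l$ satisfy*

$$e_l(t)\ge|u_l(t+h)|-\rho_l(t,h) \tag{3}$$

*whenever $0\le h\le1$ and $u_l(t)u_l(t+h)>0$. Then*

$$\sum_l\int|u_l|\,e_l\ \ge\ \frac{25-16\kappa^2}{380}\,\|u\|^2 .$$

**Proof.** Let $y=|u|$ componentwise, and put

$$Z_l(t,h)=\int_{t-1}^{t+h-1}(Ky)_l .$$

Since $K$ has nonnegative entries, $\rho_l(t,0)\le\rho_l(t,h)+Z_l(t,h)$.

Fix $(l,t)$ with $u_l(t)\ne0$ of sign $\sigma$, and write $y_l,e_l$ for the values at $t$. Taking $h=0$ in (3) gives

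$$y_le_l\ge y_l^2-y_l\,\rho_l(t,0). \tag{4}$$

We claim that for *every* $h\in[0,1]$,

$$y_le_l\ge y_l\,u_l^\sigma(t+h)-y_l\,\rho_l(t,h)-\tfrac14Z_l(t,h)^2. \tag{5}$$

If $u_l^\sigma(t+h)>0$, this follows from (3). Otherwise the first term on the right vanishes, and (4) gives

$$y_le_l\ge y_l^2-y_lZ_l(t,h)-y_l\rho_l(t,h)\ge-\tfrac14Z_l(t,h)^2-y_l\rho_l(t,h).$$

This proves (5).

We sum (4) and (5) over $l$, integrate over $t$, and average (5) over $h\in[0,1]$. Young's convolution inequality gives $\|Z(\cdot,h)\|\le\kappa h\|u\|$. The last term of (5) therefore costs at most $\kappa^2\|u\|^2/12$.

For the other terms, note that $u^\pm=(y\pm u)/2$. Hence, for any bounded linear operator $\mathcal K$,

$$\sum_\sigma\langle u^\sigma,\mathcal Ku^{\sigma}\rangle=\tfrac12\big(\langle y,\mathcal Ky\rangle+\langle u,\mathcal Ku\rangle\big),$$

$$\sum_\sigma\langle u^\sigma,\mathcal Ku^{-\sigma}\rangle=\tfrac12\big(\langle y,\mathcal Ky\rangle-\langle u,\mathcal Ku\rangle\big). \tag{6}$$

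Because $K$ is real and symmetric, only the real parts of the Fourier multipliers contribute to these forms. For a shift by $h$, the real part is $\cos h\omega$. For integration over $[t-h,t]$ or $[t,t+h]$, it is $\sin(h\omega)/\omega$. Their averages over $h\in[0,1]$ are

$$\varphi(\omega)=\frac{\sin\omega}{\omega},\qquad\chi(\omega)=\frac{1-\cos\omega}{\omega^2}.$$

Write $[\Psi]_f=\frac1{2\pi}\int\hat f(\omega)^*\Psi(\omega)\hat f(\omega)\,d\omega$, and let $E=\sum_l\int y_le_l$. By (6) and Plancherel's theorem, (4) yields

$$E\ge\|u\|^2-\tfrac12[\varphi K]_y-\tfrac12[\varphi K]_u . \tag{7}$$

The two integrals in $\rho_l(t,h)$ have lengths $1-h$ and $h$, so both average to the multiplier $\chi$. Their contributions in $u$ cancel by (6), and (5) yields

$$E\ge\tfrac12[\varphi I]_y+\tfrac12[\varphi I]_u-[\chi K]_y-\tfrac{\kappa^2}{12}\|u\|^2 . \tag{8}$$

Add $47$ times (7) to $48$ times (8). With $\Psi=\varphi\,(24I-\tfrac{47}2K)$, the result is

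$$95E\ge(47-4\kappa^2)\|u\|^2+[\Psi]_u+[\Psi]_y-48[\chi K]_y .$$

The eigenvalues of $K$ lie in $[0,5/4]$, so those of $24I-\frac{47}2K$ lie in $[-43/8,\,24]$. The minimum of $\varphi$ is $-0.2172\ldots$, so $-2/9\le\varphi\le1$. Since $24\cdot\frac29<\frac{43}8$, we have $\Psi\succeq-\frac{43}8I$.

Also $0\le\chi\le\frac12$, so $48\chi K\preceq30I$. Finally $\|y\|=\|u\|$. Therefore

$$95E\ge\Big(47-4\kappa^2-\frac{43}4-30\Big)\|u\|^2=\frac{25-16\kappa^2}{4}\|u\|^2 . \qquad ∎$$

**Proof of Theorem 1.** Put $T=d+1$. Interpolate the prices linearly between slots, so that their velocity at real time $\theta$ is $v(\theta)=\pi(\lfloor\theta\rfloor)$.

Suppose $v_l(\theta')>0$, and let $\theta\in[\theta'-T,\theta']$. The estimates used in slot $\lfloor\theta'\rfloor$ depend only on prices in $[\theta'-T,\theta']$. Let $\underline p_k$ be the minimum of $p_k$ over that interval. By C3(b) and the monotonicity and Lipschitz continuity of demand,

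$$\hat x_{ls}(\lfloor\theta'\rfloor)\le x_s\Big(\sum_{k\in L(s)}\underline p_k\Big)\le x_s(p^s(\theta))+\alpha_s\sum_{k\in L(s)}\big(p_k(\theta)-\underline p_k\big).$$

Whether the minimum is attained before or after $\theta$,

$$p_k(\theta)-\underline p_k\le\int_{\theta'-T}^{\theta}v_k^++\int_\theta^{\theta'}v_k^- .$$

Sum over $s\in S(l)$ and use $|v_l(\theta')|\le\gamma_l|F_l(\lfloor\theta'\rfloor)|$. This gives the case $\sigma=+$ of

$$\sigma G_l(p(\theta))\ge\frac{|v_l(\theta')|}{\gamma_l}-\int_{\theta'-T}^\theta(Av^\sigma)_l-\int_\theta^{\theta'}(Av^{-\sigma})_l, \tag{9}$$

where $\sigma$ is the sign of $v_l(\theta')$. The case $\sigma=-$ follows in the same way, using maxima instead of minima.

Fix integers $1\le a<b$. For $t\in[a/T,b/T)$ define

$$u_l(t)=\frac{v_l(Tt)}{\sqrt{\gamma_l}},\qquad g_l(t)=\sqrt{\gamma_l}\,G_l(p(Tt)),$$

and put $u=0$ elsewhere. Let $K=T\Gamma^{1/2}A\Gamma^{1/2}$, whose norm is the number $\kappa$ in (1).

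Suppose $u_l(t)$ and $u_l(t+h)$ have the same nonzero sign $\sigma$, with $0\le h\le1$. Apply (9) with $\theta=Tt$ and $\theta'=T(t+h)$, and multiply by $\sqrt{\gamma_l}$. The two integrals become $\rho_l(t,h)$, apart from the contribution of times before slot $a$. That contribution vanishes unless $t<a/T+1$. It is at most $C\Omega$, where $\Omega=V(a-d-1,a)^{1/2}$.

Hence (3) holds for

$$e_l(t)=\mathrm{sign}(u_l(t))\,g_l(t)+C\Omega\,\mathbf 1\{t<a/T+1\}.$$

By Lemma 3 and the Cauchy–Schwarz inequality,

$$D(p(a))-D(p(b))=T\sum_l\int u_lg_l\ \ge\ T\,\frac{25-16\kappa^2}{380}\,\|u\|^2-C\Omega\|u\| .$$

The first coefficient is positive by (1), and $T\|u\|^2=\sum_{t=a}^{b-1}\sum_l\pi_l(t)^2/\gamma_l$. Absorbing the last term by Young's inequality gives (2). Lemma 2 completes the proof. ∎

## Appendix II: Proofs of Theorems 2–4

Both counterexamples use the following construction. Given paths and slopes $\alpha_s>0$, take

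$$m_s=0,\qquad M_s=2\alpha_s|L(s)|,\qquad U_s(x)=-\frac{(M_s-x)^2}{2\alpha_s},\qquad c_l=\sum_{s\in S(l)}\frac{M_s}2 .$$

Conditions C1–C2 hold, and the all-ones price vector is optimal. While all prices remain in $(0,2)$, demand is $x_s(q)=M_s-\alpha_sq$ and the projection is inactive. The deviations $y_l=p_l-1$ then obey a linear recursion. Any bounded solution of that recursion, scaled down, is an execution of Algorithm A2.

**Proof of Theorem 2.** Let $\bar S$ sources, each with slope $\alpha\le\bar\alpha$, use all of $\bar L$ links. Every link updates in every slot, and all start from the same deviation $y(0)\neq0$. Put $\nu=\gamma\alpha\bar L\bar S$ and $k=\lfloor(2d+1)/3\rfloor\le d$.

In slots $t=0,\dots,d+k$, let the links use the rates computed from the prices of slot $(t-d)^+$. Then repeat this pattern. We have $y(j)=(1-j\nu)y(0)$ for $0\le j\le d+1$. One period therefore multiplies $y$ by

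$$\psi(\nu)=1-(d+1)\nu-\nu\sum_{j=1}^k(1-j\nu).$$

Let $\nu_0=3/(2d+1)$ and $\epsilon=1-k\nu_0\in[0,\nu_0)$. Expanding the sum gives

$$\psi(\nu_0)=-1-\tfrac12\epsilon(\nu_0-\epsilon)\le-1 .$$

Since $\psi(0)=1$, some $\nu\in(0,\nu_0]$ has $\psi(\nu)=-1$. By hypothesis this value is attained with $\alpha\le\bar\alpha$. The resulting orbit is periodic, and its rates differ from $x^*$ whenever $y\ne0$. ∎

**Proof of Theorem 3.** Since $x_s(\cdot)$ is $\alpha_s$-Lipschitz,

$$D(p(t))-D(p(t+1))\ge\sum_lG_l(p(t))\pi_l(t)-\frac12\sum_s\alpha_s\Big(\sum_{l\in L(s)}|\pi_l(t)|\Big)^2 .$$

By C3(b) and $F_l(t)\pi_l(t)\ge\pi_l(t)^2/\gamma_l$,

$$G_l(p(t))\pi_l(t)\ge\frac{\pi_l(t)^2}{\gamma_l}-|\pi_l(t)|\sum_{s\in S(l)}\alpha_s\sum_{k\in L(s)}\ \sum_{t'=t-d_s(t)}^{t-1}|\pi_k(t')| .$$

Sum over $a\le t<b$. Let $f_s$ list the absolute price changes on path $s$ during this interval.

The subtracted terms involving only these slots add up to

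$$\tfrac12\sum_s\alpha_sf_s^TO_sf_s\le\tfrac12\sum_s\alpha_s\lambda_s\|f_s\|^2 .$$

Those involving earlier slots add up to at most $C\sqrt{V(a-d,a)\,V(a,b)}$. Each $\pi_l(t)^2$ thus retains the positive coefficient $1/\gamma_l-\frac12\sum_{s\in S(l)}\alpha_s\lambda_s$. This gives (2), and Lemma 2 applies. ∎

**Proof of Theorem 4.** Each $O_s$ is a principal submatrix of $O$, so $\lambda_s\le\lambda$. Part (a) follows from Theorem 3. We prove (b) in four steps.

*Step 1: weights.* Let $P$ be a period of $\tau$. For a $P$-periodic sequence $w$, put

$$Q(w)=\sum_{t=1}^P\Big(w_t^2+2w_t\sum_{t'=t-\tau(t)}^{t-1}w_{t'}\Big),\qquad|w|^2=\sum_{t=1}^Pw_t^2 .$$

Given a finitely supported sequence $f\ge0$, define $w_t=(\sum_kf_{t+kP}^2)^{1/2}$. Then $|w|=\|f\|$, and Cauchy–Schwarz gives $f^TOf\le Q(w)$.

The supremum of $f^TOf/\|f\|^2$ over such $f$ is $\lambda$. Since $\gamma\beta\lambda>2$, we can choose, after a small perturbation, a strictly positive periodic $w$ and $0<\alpha<\beta$ with

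$$\gamma\alpha\,Q(w)>2|w|^2 . \tag{10}$$

*Step 2: the network.* Take $n$ links, where $n$ is a multiple of $P$ exceeding both $P$ and $\max\tau$. Index them modulo $n$, and let link $j$ update in the slots $t\equiv j\pmod n$.

One source, with slope $\alpha$, crosses every link. Link $j$ also has a single-link source with slope $\varepsilon/w_j$. For small $\varepsilon>0$, the total slope at each link is at most $\beta$.

Let all rate estimates in slot $t$ be computed from the prices of slot $t-\tau(t)$. The updating link has not changed its own price since then. Write $q(t)=\sum_jy_j(t)$, and now let $\pi(t)$ denote the scalar price change in slot $t$. The linear recursion is

$$\frac{\pi(t)}{\gamma}+\alpha\,q(t-\tau(t))+\frac{\varepsilon}{w_t}\,y_t(t)=0 . \tag{11}$$

We seek a complex solution with $\pi(t)=z^t\xi_t$, where $\xi$ is $P$-periodic and $z^n\neq1$. Set $y_j(t)=\pi(t_j)/(z^n-1)$, where $t_j$ is the first slot at or after $t$ that is congruent to $j$. These deviations have the required increments, and

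$$q(t)=\frac1{z^P-1}\sum_{i=0}^{P-1}\pi(t+i). \tag{12}$$

For $z^P\ne1$, define the $P\times P$ matrix $N(z)$ by

$$(N(z)\xi)_t=\frac{\xi_t}{\gamma}+\alpha z^{-t}q(t-\tau(t)),$$

with $q$ given by (12). This matrix does not depend on $n$. With $W=\mathrm{diag}(w_1,\dots,w_P)$, equation (11) becomes

$$WN(z)\,\xi=-\frac{\varepsilon}{z^n-1}\,\xi . \tag{13}$$

*Step 3: a growing solution.* The matrix $(z^P-1)WN(z)$ extends analytically to $z=1$, where it equals $\alpha w\mathbf 1^T$. The latter has a simple nonzero eigenvalue with eigenvector $w$. Thus, for $z\neq1$ near $1$, the matrix $WN(z)$ has a nonzero analytic eigenvalue $\mu(z)$, with eigenvector $\xi(z)\to w$ as $z\to1$.

Suppose also that $|z|=1$. By (12), $q(t+1)-q(t)=\pi(t)$ and $|q(t+P)|=|q(t)|$. Summing the increments of $|q|^2$ over one period gives

$$\mathrm{Re}\sum_{t=1}^P\overline{\pi(t)}\,q(t)=-\frac12\sum_{t=1}^P|\pi(t)|^2 .$$

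Moreover $q(t-\tau(t))=q(t)-\sum_{t'=t-\tau(t)}^{t-1}\pi(t')$. Consequently, as $z\to1$ along the unit circle,

$$\mathrm{Re}\,\mu(z)\cdot\xi^*W^{-1}\xi=\mathrm{Re}\,\xi^*N(z)\xi\ \longrightarrow\ \frac{|w|^2}\gamma-\frac\alpha2Q(w).$$

The limit is negative by (10). Fix $n$ so large that $z_0=e^{2\pi i/n}$ satisfies $\mathrm{Re}\,\mu(z_0)<0$.

Equation (13) holds if $z^n=1-\varepsilon/\mu(z)$. At $\varepsilon=0$, this equation has the simple root $z_0$. The implicit function theorem gives a root with

$$z^n=1-\frac{\varepsilon}{\mu(z_0)}+O(\varepsilon^2).$$

Its modulus exceeds $1$ for small $\varepsilon>0$. Fix such an $\varepsilon$, small enough also that $\gamma\varepsilon/w_j<2$ for all $j$.

*Step 4: a bounded oscillation.* Consider the real linear map that advances a price history by $n$ slots under (11). By Step 3, its spectral radius exceeds $1$.

If $\alpha$ is replaced by $0$, the links decouple. Each deviation is then multiplied by $1-\gamma\varepsilon/w_j$ per cycle, and the spectral radius is below $1$. By continuity, some slope in $(0,\alpha)$ gives spectral radius exactly $1$.

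The real or imaginary part of an eigenvector for an eigenvalue of modulus one yields a bounded real solution that does not tend to zero. Scaled down, it is an execution of Algorithm A2 with an accumulation point different from the all-ones price vector. That vector is the only dual optimum, since each link's optimal price is determined by the optimal rate of its single-link source. ∎

## References

[1] S. H. Low and D. E. Lapsley. Optimization flow control, I: Basic algorithm and convergence. *IEEE/ACM Trans. Networking*, 7(6):861–874, 1999.

[2] J. N. Tsitsiklis and D. P. Bertsekas. Distributed asynchronous optimal routing in data networks. *IEEE Trans. Automatic Control*, 31(4):325–332, 1986.

[3] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation*. Prentice-Hall, 1989.

[4] T. Sun, R. Hannah and W. Yin. Asynchronous coordinate descent under more realistic assumptions. arXiv:1705.08494, 2017.

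[5] M. Bianchi, W. Ananduta and S. Grammatico. The distributed dual ascent algorithm is robust to asynchrony. arXiv:2105.01372, 2021.

[6] E. Coleman. Residual-weighted randomized Jacobi: Sharpened bounds via residual concentration and asynchronous extension. arXiv:2606.01232, 2026.

[7] Y. K. Cheung and R. Cole. A unified approach to analyzing asynchronous coordinate descent and tatonnement. arXiv:1612.09171, 2016.

[8] A. D. Myshkis. *Linear Differential Equations with Retarded Argument* (in Russian). Moscow, 1951.

[9] J. A. Yorke. Asymptotic stability for one dimensional differential-delay equations. *J. Differential Equations*, 7:189–202, 1970.

[10] F. Paganini, J. Doyle and S. Low. Scalable laws for stable network congestion control. In *Proc. IEEE Conf. Decision and Control*, 2001.

[11] M. Peet and S. Lall. Global stability analysis of a nonlinear model of Internet congestion control with delay. *IEEE Trans. Automatic Control*, 52(3), 2007.

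[12] A. Papachristodoulou and A. Jadbabaie. Delay robustness of nonlinear Internet congestion control schemes. *IEEE Trans. Automatic Control*, 55(6), 2010.

[13] P. Tseng. On the rate of convergence of a partially asynchronous gradient projection algorithm. *SIAM J. Optimization*, 1(4):603–619, 1991.

[14] Z.-Q. Luo and P. Tseng. On the convergence rate of dual ascent methods for linearly constrained convex minimization. *Mathematics of Operations Research*, 18(4):846–867, 1993.

[15] I. Necoara and V. Nedelcu. On linear convergence of a distributed dual gradient algorithm for linearly constrained separable convex problems. *Automatica*, 55:209–216, 2015.

[16] A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Trans. Automatic Control*, 42(6):819–830, 1997.

[17] R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, pages 104–127. University of North Carolina Press, 1969.
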